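# Minimum-Depth Margins in Saturating and Normalized Deep Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which classifier vanishing weight decay selects in a deep network with bounded hidden layers, and show that it minimizes depth. For binary classification with tanh or sigmoid networks, every solution far enough along the constrained, regularization or margin path is *exactly* a shallowest network of the given width that separates the data, followed by layers that only amplify its output. This shallow core asymptotically maximizes the margin of its own last layer. Consequently, surplus depth has no statistical cost, whereas surplus width can raise the sample complexity exponentially. For multiclass ReLU networks with RMS normalization, we prove that a layer of a global minimizer collapses the classes onto orthonormal vectors if and only if the architecture is able to do so at that layer. This also holds at fixed weight decay as the normalization constant vanishes. On one-versus-rest linearly separable data, the limit is a distance-weighted discriminant that depends on every sample.

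## 1 Introduction

A deep network can usually fit its training set in many ways, and its test error depends on which of them is selected. Three standard selection rules are:

- the "constrained path", which minimizes the loss in a growing norm ball;
- the "regularization path", which minimizes the loss plus a shrinking norm penalty;
- the "margin path", which maximizes the smallest margin in a growing norm ball.

Nacson et al. (2019) asked what complexity these rules control in non-homogeneous models. For ensembles of homogeneous networks they found a preference for *depth*: the shallowest member is dropped whenever the others suffice. We answer their question for fully connected networks with saturating or normalized layers, and find the opposite preference.

**Margin maximization beyond homogeneous models:** In homogeneous models, vanishing regularization maximizes the normalized margin (Rosset et al., 2004; Wei et al., 2019), and gradient flow reaches stationary points of that problem (Lyu & Li, 2020; Ji & Telgarsky, 2020). Cai et al. (2025) extend the latter result to near-homogeneous models. Kunin et al. (2023) treat quasi-homogeneous models, where only the fastest-growing parameters enter the limiting problem.

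When the hidden layers are bounded, those parameters are the output weights, and the limiting problem says little. *Any* separating network, followed by one saturated layer that copies its output, is optimal to leading order. The classifier is therefore decided by terms of vanishing relative size. These cannot simply be optimized one after another, since lexicographic optima can be unstable (Abernethy et al., 2024). Here we remove layers by exact comparisons, so that no error is passed from one scale to the next.

**Effective depth and neural collapse:** Trained classifiers tend to map each class to one point in their last hidden layer (Papyan et al., 2020). Experiments indicate that the classes separate from some intermediate layer on, and that this layer barely moves when the network is made deeper. This is the "minimal depth hypothesis" of Galanti et al. (2022) and the "tunnel effect" of Masarczyk et al. (2023).

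With freely optimized features and the square loss, collapse across several unnormalized ReLU layers is optimal for two classes (Súkeník et al., 2023), but not for many (Súkeník et al., 2024). Last-layer collapse is known for sufficiently expressive normalized networks (Kunin et al., 2023), for wide networks with a linear head (Jacot et al., 2025), and for residual networks whose depth tends to infinity (Súkeník et al., 2025). Here the data, width and depth are fixed, all layers are optimized, and we identify the layer at which collapse begins.

### Contributions

For saturating networks and binary labels, we show that:

- All three paths select the minimum depth that separates the data. The statement is exact at finite norm, and describes the classifier on every input. See Theorem 1.
- For tanh, the selected shallow network is asymptotically a max-margin classifier, and the layer norms are iterated logarithms of one another. See Theorem 2.
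- The test error has a bound that is independent of the trained depth. However, widening the network can turn a polynomial sample complexity into an exponential one. See Corollary 1 and Theorem 3.
- At any stationary point of the regularized loss of a tanh network, a rough collapse already forces an exact reduction of depth. See Theorem 4.

For normalized ReLU networks and any number of classes, we show that:

- Every layer that can collapse does collapse, and the later weights have explicit asymptotics. See Theorem 5.
- When the first layer can separate each class from the rest, it converges to a distance-weighted discriminant. See Theorem 6.

Apart from Theorem 4, these results concern global optima.

## 2 Preliminaries and Basic Results

In Sections 2 and 3 the data are $(x_n,y_n)_{n=1}^N$ with $y_n\in\{\pm1\}$, and both labels occur. A network $\theta$ of depth $L$ and width $m$ computes

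$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l)\in\mathbb R^m\ \ (l<L),\qquad f_\theta(x)=z_L\in\mathbb R .$$

We set $\|\theta\|^2=\sum_l\|W_l\|^2$, with Frobenius norms. Biases are not penalized. The margins are $q_n(\theta)=y_nf_\theta(x_n)$, and $\gamma(\theta)=\min_nq_n(\theta)$. We say that $\theta$ *separates* if $\gamma(\theta)>0$.

**Assumption 1.** The activation $\sigma$ is odd, continuous, strictly increasing, strictly concave on $[0,\infty)$, and tends to $1$ at $+\infty$.

Examples are tanh, softsign and $\frac2\pi\arctan$. The logistic sigmoid reduces to tanh: dividing the weights by $4$, doubling the inputs and adjusting the biases gives a tanh network with half the output.

*Flipping* a hidden neuron means negating its incoming weights, bias and outgoing weights. This changes neither $f_\theta$ nor $\|\theta\|$.

**Definition 1 (Minimum depth).** $k^*$ is the least depth at which some network of width $m$ separates the data.

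We assume $k^*\le L$. Since $\sigma(f)$ has the sign of $f$, separators exist at every depth $j\ge k^*$.

### 2.1 The Three Paths

With $\mathcal L(\theta)=\sum_ne^{-q_n(\theta)}$, the constrained, regularization and margin paths are

$$\Theta_c(\rho)=\arg\min_{\|\theta\|\le\rho}\mathcal L(\theta),\qquad \Theta_r(\lambda)=\arg\min_\theta\ \mathcal L(\theta)+\lambda\|\theta\|^2,\qquad \Theta_m(\rho)=\arg\max_{\|\theta\|\le\rho}\gamma(\theta).$$

"Far enough along" a path means that $\rho$ is large enough, or $\lambda$ is small enough.

### 2.2 Efficient Networks

Removing a layer will change both the loss and the norm, so we work with a class that is closed under these changes. For a network of depth $j$ and $\mu\ge1$, put

$$\|\theta\|_\mu^2=\sum_{l<j}\|W_l\|^2+\mu\|W_j\|^2 .$$

An *admissible loss* has the form $\sum_n\ell_{y_n}(q_n(\theta))$, where $\ell_+,\ell_-:\mathbb R\to(-\infty,\infty]$ are convex, nonincreasing, and infinite on $(-\infty,0]$.

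**Definition 2 (Efficient network).** A network $\theta$ is $\mu$-*efficient* if some admissible loss is finite at $\theta$, and no network of the same depth and width has smaller $\|\cdot\|_\mu$ without having a larger value of that loss.

**Lemma 1.** The three paths are nonempty and their margins tend to infinity. Every separating point of any of them is $1$-efficient.

*Proof.* See Appendix A. ∎

Let $g$ be a network of depth $j-1$; we also write $g$ for its output. Its *lift* $[g;\alpha,b]$ is the network of depth $j$ whose last hidden layer consists of $m$ copies of the output neuron of $g$, with output weights $\alpha/m$ and output bias $b$. The lift computes $\alpha\sigma(g)+b$, and

$$\|[g;\alpha,b]\|_\mu^2=\|g\|_m^2+\mu\alpha^2/m. \tag{1}$$

**Lemma 2.** Let $\theta$ be $\mu$-efficient of depth $j$. Write its mean margins on the positive and negative classes as $A+B$ and $A-B$. Then every separator $g$ of depth $j-1$ satisfies

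$$\|\theta\|_\mu^2\le\|g\|_m^2+\frac{\mu A^2}{m\,\sigma(\gamma(g))^2}.$$

*Proof.* The lift $[g;A/\sigma(\gamma(g)),B]$ has margin at least $A+y_nB$ on sample $n$. By monotonicity and Jensen's inequality within each class, its loss is at most that of $\theta$. Now use efficiency and (1). ∎

## 3 Saturating Models

### 3.1 The Paths Select the Minimum Depth

The main step shows that an efficient network with a spare layer is a lift of another efficient network.

**Lemma 3.** Fix $j>k^*$ and $\mu\ge1$. Consider a sequence of $\mu$-efficient networks $\theta$ of depth $j$ with $\gamma(\theta)\to\infty$, whose losses may vary along the sequence. Eventually, up to flips,

$$\theta=[g;\alpha,b],$$

where $\alpha>0$ and $g$ is $m$-efficient. Moreover, $\gamma(g)\to\infty$ and $\|\theta\|_\mu^2\sim\mu\alpha^2/m$.

*Proof.* Let $a$ and $b$ be the output weights and bias. Let $W$ be the weight matrix of the last hidden layer, and let $z_{i,n}$ be the pre-activation of its neuron $i$ on sample $n$.

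*Step 1. Every neuron of the last hidden layer separates the data.* Let $\bar h_\pm$ be the class means of this layer, and put $\Delta=(\bar h_+-\bar h_-)/2$. After flips, $\Delta\in[0,1]^m$. In Lemma 2 we have $A=\langle a,\Delta\rangle\ge\gamma(\theta)\to\infty$.

Separators of depth $j-1$ exist with arbitrarily large margin. Applying Lemma 2 to each fixed one gives

$$\mu\|a\|^2\le\|\theta\|_\mu^2\le(1+o(1))\frac{\mu\langle a,\Delta\rangle^2}{m}\le(1+o(1))\,\mu\|a\|^2\frac{\|\Delta\|^2}{m}.$$

Since $\|\Delta\|^2\le m$, all these inequalities are asymptotically tight. Hence

$$\Delta\to\mathbf 1,\qquad a/\|a\|\to\mathbf 1/\sqrt m,\qquad \|\theta\|_\mu^2\sim\mu\|a\|^2,\qquad \|W\|=o(\|a\|).$$

The number $\Delta_i$ is a fixed positive average of the numbers $\sigma(y_nz_{i,n})<1$. Thus $y_nz_{i,n}\to\infty$ for all $i$ and $n$. In particular, all $a_i$ and all $y_nz_{i,n}$ are eventually positive.

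*Step 2. The neurons coincide.* Put $\alpha=\sum_ia_i$. Average the incoming weights and biases of the $m$ neurons with coefficients $a_i/\alpha$. This gives a network $g$ of depth $j-1$ with output weights $\bar w=W^\top a/\alpha$. By concavity,

$$q_n(\theta)=\sum_ia_i\sigma(y_nz_{i,n})+y_nb\le\alpha\sigma(y_ng(x_n))+y_nb=q_n([g;\alpha,b]). \tag{2}$$

Let $\nu=m\|a\|^2/\alpha^2\in[1,m]$. Then $m\|\bar w\|^2\le\nu\|W\|^2$ and $\alpha^2/m=\|a\|^2/\nu$, so

$$\|[g;\alpha,b]\|_\mu^2-\|\theta\|_\mu^2\le(\nu-1)\left(\|W\|^2-\mu\|a\|^2/\nu\right).$$

The second factor is eventually negative. Efficiency and (2) therefore force $\nu=1$, which means that all $a_i$ are equal.

The difference of squared norms now equals $-\sum_i\|w_i-\bar w\|^2$, where the $w_i$ are the rows of $W$. So all rows are equal too. If the biases were unequal, strict concavity would make (2) strict for every $n$. We could then decrease $\alpha$ slightly, contradicting efficiency. Hence $\theta=[g;\alpha,b]$, and $\gamma(g)\to\infty$ by Step 1.

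*Step 3. The network $g$ is efficient.* Define $\tilde\ell_y(u)=\ell_y(\alpha\sigma(u)+yb)$ for $u>0$, and $\tilde\ell_y(u)=\infty$ otherwise. A convex nonincreasing function of a concave increasing function is convex and nonincreasing, so this loss is admissible. Suppose $g'$ has no larger $\tilde\ell$-loss than $g$, and $\|g'\|_m<\|g\|_m$. By (1), $[g';\alpha,b]$ then contradicts the efficiency of $\theta$. ∎

**Definition 3 (Reduction of depth).** A network $\theta$ of depth $L$ *reduces to depth $k$* if, up to flips, $\theta=\theta^{(L)}$, where $\theta^{(k)}$ has depth $k$ and

$$\theta^{(l)}=[\theta^{(l-1)};\alpha_l,\beta_l],\qquad\alpha_l>0,\qquad k<l\le L.$$

We call $g=\theta^{(k)}$ the *core*.

In this case each $W_l$ with $l>k$ is a constant matrix, and $f_\theta$ is a strictly increasing continuous function of $g$. If $\theta$ separates, that function has a zero $\zeta$, and

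$$\operatorname{sign}f_\theta(x)=\operatorname{sign}(g(x)-\zeta)\qquad\text{for every input }x. \tag{3}$$

The function $g-\zeta$ is itself a network of depth $k$. So no separator reduces to a depth below $k^*$.

**Theorem 1 (Minimum depth).** There is a number $\gamma_0$, depending only on the data, $\sigma$, $m$ and $L$, such that every $1$-efficient network of depth $L$ with margin at least $\gamma_0$ reduces to depth $k^*$. In particular, this holds for every point far enough along any of the three paths.

*Proof.* Otherwise there is a sequence of counterexamples whose margins tend to infinity. Apply Lemma 3 to it $L-k^*$ times, first with $\mu=1$ and then with $\mu=m$. A flip in $g$ is also a flip in any lift of $g$. So all late members of the sequence reduce to depth $k^*$, a contradiction. The last assertion follows from Lemma 1. ∎

**Theorem 1 implications:** A quadratic penalty solves a discrete model selection problem exactly. The selected depth does not depend on $L$ or on the choice of convex loss. It is selected even if one more layer would permit a far larger normalized margin in the core.

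### 3.2 The Core Converges to Maximum Margin

**Remark:** In the rest of Section 3, $\sigma=\tanh$.

Let $\Gamma_j=\sup\gamma(g)/\|w\|$, where the supremum is over separators $g$ of depth $j$ and $w$ denotes the output weights of $g$. It is finite, because both labels occur and the inputs to the last layer are bounded.

**Theorem 2.** Let $k^*<L$. Along any of the three paths, the gains satisfy

$$\alpha_L\sim\sqrt m\,\|\theta\|,\qquad\alpha_l\sim\log\alpha_{l+1}\quad(k^*<l<L).$$

The core $g$, its output weights $w$ and the threshold in (3) satisfy

$$\frac{\gamma(g)}{\|w\|}\to\Gamma_{k^*},\qquad\|g\|\sim\|w\|\sim\frac{\log\alpha_{k^*+1}}{\Gamma_{k^*}},\qquad\zeta\to0.$$

*Proof.* See Appendix B. ∎

The bias is thus lexicographic: first minimize the depth, and then maximize the last-layer margin over all features available at that depth. For linearly separable data, the limit is the hard-margin SVM with unregularized bias.

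### 3.3 Surplus Depth Is Free, Surplus Width Is Not

Consider the learner that returns any point far enough along one of the paths. How far may depend on the sample. If the sample has only one label, the learner returns the corresponding constant classifier.

We use two classical facts.

- Signs of tanh networks with $P$ parameters and $U$ neurons have VC dimension $O(P^2U^2)$ (Karpinski & Macintyre, 1997).
- In a class of VC dimension $V$, with probability $1-\delta$, every hypothesis consistent with $N\ge2$ i.i.d. samples has error $O((V\log N+\log\frac1\delta)/N)$ (Blumer et al., 1989).

**Corollary 1.** Suppose a network of depth $k$ and width $m$, with $P$ parameters and $U$ neurons, has positive margin almost surely under the data distribution. For every trained depth $L\ge k$, with probability $1-\delta$, the learner of width $m$ has test error

$$O\!\left(\frac{P^2U^2\log N+\log(1/\delta)}{N}\right).$$

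*Proof.* The sample has $k^*\le k$. By Theorem 1 and (3), the learned classifier is the sign of a network of depth $k$, and it is consistent with the sample. ∎

Width acts differently. If the inputs are distinct and $m\ge N-1$, then $k^*\le2$: project onto a generic line and spend one neuron on each change of label. A wide network therefore has at most one effective hidden layer, however deep it is. This can be very costly.

**Theorem 3.** For every $r$ there is a distribution on $\mathbb R\times\{\pm1\}$ such that, for every depth $L>r$:

1. the learner of width $2$ has expected test error $O(r^4\log N/N)$;
2. the learner of any width $m\ge N^2$ has expected test error at least $1/5$ whenever $20\le N\le2^r/60$.

*Proof.* See Appendix C. ∎

**Connection to previous results:** Norm-based bounds for sigmoid networks do not depend on the width (Bartlett, 1998). For two-layer ReLU networks, widening can only improve the optimal margin and the associated bound (Wei et al., 2019). Theorem 3 does not contradict these results. It shows that minimizing the norm does not make width harmless. For large $r$, with $N=r^5$ samples, width $2$ succeeds and width $r^{10}$ fails.

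### 3.4 Roughly Collapsed Stationary Points Are Exactly Shallow

Gradient methods find stationary points rather than global minimizers. The exact structure of Definition 3 persists at such points, with no limit in $\lambda$.

**Theorem 4.** Let $\lambda>0$ and let $\theta$ be any stationary point of $\mathcal L+\lambda\|\theta\|^2$. Suppose that, up to flips, every neuron $i$ of every layer $l\in\{k,\dots,L-1\}$ satisfies $y_nh_{l,i}(x_n)>1/\sqrt3$ for all $n$. Then $\theta$ reduces to depth $k$.

*Proof.* See Appendix D. ∎

## 4 Normalized Models

Now let $y_n\in\{1,\dots,C\}$ with $2\le C\le m$. Class $c$ has $N_c\ge1$ samples and frequency $p_c=N_c/N$. Consider the bias-free network

$$h_0=x,\qquad h_l=\frac{(W_lh_{l-1})_+}{\sqrt{\epsilon+\|(W_lh_{l-1})_+\|^2}}\in\mathbb R^m,\qquad f_\theta(x)=W_Lh_{L-1}\in\mathbb R^C.$$

Up to a rescaling, each layer is a ReLU followed by RMS normalization without a trainable gain. We minimize

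$$\frac1N\sum_n\operatorname{CE}(f_\theta(x_n),y_n)+\lambda\|\theta\|^2, \tag{4}$$

where CE is the cross-entropy loss. We write $h_{l,n}=h_l(x_n)$.

### 4.1 Every Layer That Can Collapse Does Collapse

**Definition 4 (Collapsible layer).** Features $(h_n)_{n\le N}$ are *collapsed* if $h_n=u_{y_n}$ for some orthonormal $u_1,\dots,u_C$. Layer $k$ is *collapsible* if the choice of $W_1,\dots,W_k$ can bring $(h_{k,n})_n$ arbitrarily close to collapsed features. The first collapsible layer is denoted by $k^\circ$.

By rescaling the weights, $k^\circ$ does not depend on $\epsilon$. For example, layer $k$ is collapsible if it can compute $C$ pre-activations of which the $c$-th is positive exactly on class $c$.

Let $\kappa=\sqrt{C/(C-1)}$, and let $v_c=\kappa(e_c-\mathbf 1/C)$ be the unit vertices of the regular simplex. Define

$$s_{L,c}=\arg\min_{s}\ p_c\log\!\left(1+(C-1)e^{-\kappa s}\right)+\lambda s^2,\qquad s_{l,c}=\sqrt\epsilon\left(\frac{s_{L,c}}{\sqrt\epsilon}\right)^{2^{\,l-L}}.$$

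**Theorem 5.** Suppose $k^\circ<L$. Take any sequence of global minimizers of (4) with $\lambda,\epsilon\in(0,1]$ and $\lambda\epsilon\to0$. The features of a hidden layer $l$ approach the set of collapsed features if and only if $l\ge k^\circ$.

More precisely, for $k^\circ\le l<L$ there are nonnegative orthonormal vectors $u_{l,1},\dots,u_{l,C}$, varying along the sequence, such that $h_{l,n}-u_{l,y_n}\to0$. With $u_{L,c}=v_c$,

$$W_l=\sum_cs_{l,c}\,u_{l,c}u_{l-1,c}^\top+o(s_{l,1}),\qquad k^\circ<l\le L. \tag{5}$$

The first $k^\circ$ layers have norm $o(s_{k^\circ+1,1})$.

*Proof.* See Appendix E. ∎

**Theorem 5 implications:** The limit includes fixed weight decay with $\epsilon\to0$, and the classes may be imbalanced. The later layers also perform no further nonlinear computation on test inputs. Indeed, let $h=h_{k^\circ}(x)$ for any $x$. By (5), the logits are a positive multiple of

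$$\sum_c\pi_c\langle u_{k^\circ,c},h\rangle v_c+o(\|h\|),\qquad\pi_c=\prod_{l>k^\circ}\frac{s_{l,c}}{s_{l,1}},$$

uniformly in $x$. So the network is asymptotically a linear readout of layer $k^\circ$.

### 4.2 A Linear Core Converges to a Distance-Weighted Discriminant

Let $\mathcal A_c$ be the set of vectors $a$ with $\langle a,x_n\rangle>0$ on class $c$ and $\langle a,x_n\rangle\le0$ on the other classes. If it is nonempty, the strictly convex function

$$Q_c(a)=\|a\|^2+\frac1{N_c}\sum_{n:\,y_n=c}\langle a,x_n\rangle^{-2}$$

has a unique minimizer $\hat a_c$ on $\mathcal A_c$.

**Theorem 6.** Suppose $L\ge3$ and every $\mathcal A_c$ is nonempty, so that $k^\circ=1$. In the setting of Theorem 5,

$$W_1=\sum_cs_{1,c}\,u_{1,c}\hat a_c^\top+o(s_{1,1}).$$

*Proof.* See Appendix F. ∎

This is a one-versus-rest form of distance-weighted discrimination (Marron et al., 2007), with squared inverse margins. Although cross-entropy has an exponential tail, every sample enters the limit, and not only the support vectors. The first layer sees the polynomial tail of the normalization above it.

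## 5 Summary

We determined the complexity that infinitesimal weight decay controls in two families of non-homogeneous deep networks. In saturating networks, it selects exactly the least depth that separates the data. This makes surplus depth harmless and can make surplus width exponentially costly. In normalized networks, it collapses the classes at the first layer where this is possible.

The results have three limitations. First, we do not show that gradient descent reaches the global optima. Theorem 4 gives an exact reduction at roughly collapsed stationary points, but not necessarily to depth $k^*$. Second, the asymptotics are slow. By Theorem 2, saturating all the spare tanh layers takes a norm that is a tower of exponentials of height about $L-k^*$. Third, the proofs do not cover skip connections, trainable normalization gains or penalized biases.

# Appendix

## A Proof of Lemma 1

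*Existence.* An optimizing sequence has bounded weights. Its output bias is bounded as well, since otherwise one class would have margins tending to $-\infty$. Pass to a subsequence on which these parameters converge and each hidden bias converges in $[-\infty,\infty]$.

A neuron whose limiting bias is infinite has a constant limiting activation. Replace it by a neuron with zero incoming weights and zero bias, and move its constant contribution into the biases of the next layer. Doing this layer by layer gives a network with finite parameters, the limiting outputs, and no larger norm. This network is optimal.

*Margins.* Scaling up the last layer of a fixed separator sends its margin to infinity and its loss to zero. So the optimal margin diverges, and the optimal values of the other two problems tend to zero. Finally, $\gamma\ge-\log\mathcal L$.

*Efficiency.* For $\Theta_c$ and $\Theta_r$, take $\ell_\pm(u)=e^{-u}$ on $u>0$. For $\Theta_m$, take $\ell_\pm=0$ on $[\gamma(\theta),\infty)$. In both cases set $\ell_\pm=\infty$ elsewhere. A competitor with smaller norm and no larger loss contradicts optimality on $\Theta_r$ directly. On the other two paths it does so after its last layer is scaled up slightly. ∎

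## B Proof of Theorem 2

Lemma 3 gives $\alpha_L\sim\sqrt m\|\theta\|$. It also shows that each $\theta^{(l)}$ is efficient and that $\gamma(\theta^{(l)})\to\infty$. Since both labels occur,

$$\gamma(\theta^{(l)})\le\alpha_l-|\beta_l|\qquad(l>k^*). \tag{6}$$

Hence $\alpha_l\to\infty$.

Fix $k^*\le j<L$. Put $\alpha=\alpha_{j+1}$ and $s=\log\alpha$, and let $w$ be the output weights of $\theta^{(j)}$. Let $\bar t\in(0,1)$ be the average of the two class means of $\tanh q_n(\theta^{(j)})$. The network $\theta^{(j+1)}$ is $\mu$-efficient with $\mu\in\{1,m\}$, and for it $A=\alpha\bar t$.

Take a fixed separator of depth $j$ whose ratio of margin to output norm is at least $\Gamma_j-\delta$. Scale its last layer so that its margin is $s$. Lemma 2 and (1) give

$$\|\theta^{(j)}\|_m^2+\frac{\mu\alpha^2}m\le K_\delta+\frac{ms^2}{(\Gamma_j-\delta)^2}+\frac{\mu\alpha^2\bar t^{\,2}}{m\tanh^2s},$$

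where $K_\delta$ is the squared norm of the fixed lower layers. We have $\tanh^{-2}s=1+O(\alpha^{-2})$, and $\delta$ is arbitrary. Therefore

$$\|\theta^{(j)}\|_m^2+\frac{\mu\alpha^2}m(1-\bar t^{\,2})\le(1+o(1))\frac{ms^2}{\Gamma_j^2}. \tag{7}$$

For $q=q_n(\theta^{(j)})>0$ it follows that

$$e^{-2q}\le1-\tanh q\le2N(1-\bar t)=O(s^2/\alpha^2).$$

Thus $\gamma(\theta^{(j)})\ge(1-o(1))s$. Using (7) again,

$$(1-o(1))s\le\gamma(\theta^{(j)})\le\Gamma_j\|w\|\le\Gamma_j\|\theta^{(j)}\|_m/\sqrt m\le(1+o(1))s.$$

All these inequalities are asymptotically tight. For $j=k^*$, this proves the claims about $g$ and $w$.

For $j>k^*$ we have $\Gamma_j=\sqrt m$. The upper bound is $\gamma\le\langle w,\Delta\rangle\le\sqrt m\|w\|$, with $\Delta$ as in Lemma 3. The lower bound comes from lifting separators of large margin. Since $\|w\|=\alpha_j/\sqrt m$, we obtain $\alpha_j\sim\gamma(\theta^{(j)})\sim\log\alpha_{j+1}$.

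It remains to locate $\zeta$. The same lifts show that the optimal margin at radius $\rho$ is $(1-o(1))\sqrt m\rho$. The constrained path has margin within $\log N$ of it, because $e^{-\gamma}\le\mathcal L\le Ne^{-\gamma}$ (Nacson et al., 2019, Lemma 3). A point of $\Theta_r$ lies in $\Theta_c(\|\theta\|)$. Thus $\gamma(\theta)\sim\alpha_L$ on all three paths.

By (6), $\beta_l=o(\alpha_l)$ for every $l>k^*$. The threshold is $\zeta=\zeta_{k^*}$, where $\zeta_L=0$ and $\tanh\zeta_{l-1}=(\zeta_l-\beta_l)/\alpha_l$. By downward induction, every $\zeta_l$ tends to zero. ∎

## C Proof of Theorem 3

The target is an iterated folding map, following Telgarsky (2016). Our use of total variation is analogous to the one-dimensional analysis of ReLU networks by Savarese et al. (2019).

*Step 1. The distribution.* The even function $\tanh(x+1)-\tanh(x-1)$ is larger at $0$ than at $1$. So an affine function of it, $T$, satisfies $T(0)=1$ and $T(\pm1)=-1$.

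The iterate $T^r$ takes the values $-1$ and $1$ alternately at $2^r+1$ increasing points. This follows by induction. Between two consecutive such points $T^r$ has a zero, where $T^{r+1}=1$. At the points themselves, $T^{r+1}=-1$.

Take the uniform distribution on the first $M=2^r$ of these points, labelled by $T^r$. The function $T^r$ is a network of width $2$ and depth $r+1$. Part 1 follows from Corollary 1 with $\delta=1/N$.

*Step 2. The wide learner.* Let $m\ge N^2$. We claim that, between two consecutive sample points with the same label, the learner predicts that label.

Let $S\le N-1$ be the number of label changes in the sorted sample. If $S\le1$, the classifier is constant or a single threshold, and the claim holds.

Otherwise $k^*=2$. The range of $N$ in part 2 forces $r>2$, so $k^*<L$. Assign $\lfloor m/S\rfloor$ steep neurons to each label change, with output weights $\pm1/\lfloor m/S\rfloor$. With a suitable output bias, the margin tends to $1$ as the neurons steepen. Since $m\ge S(S+1)$,

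$$\frac m{\Gamma_2^2}\le\frac{mS}{\lfloor m/S\rfloor}\le\frac{S^2m}{m-S}\le S(S+1).$$

Rescale the learned function $g-\zeta$ to have margin $1$, and let $w$ be its rescaled output weights. By Theorem 2, $\|w\|\to1/\Gamma_2$. Each neuron is monotone in $x$ with values in $[-1,1]$. So far enough along the path, the total variation of this function is at most

$$2\|w\|_1\le2\sqrt m\|w\|<2(S+1).$$

The label changes account for variation at least $2S$. A zero between two consecutive samples with equal labels would add at least $2$. This proves the claim.

*Step 3. The error.* Group the $M$ support points into $M/2$ adjacent pairs. A draw consists of a uniform pair and an independent uniform label. Sort the $N$ samples and one test point by pair, breaking ties independently at random.

The rank of the test point is uniform and independent of the sorted list of pairs. It is first or last with probability $2/(N+1)$. The expected fraction of points that share their pair with another point is at most $2N/M$. Hence the test point or one of its two neighbors shares its pair with probability at most $6N/M$.

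Outside these events, the two neighbors are the consecutive sample points around the test point, and the three labels are independent and uniform. With probability $1/4$, the neighbors agree with each other and differ from the test point. By Step 2, the expected error is at least

$$\frac14\left(1-\frac2{N+1}-\frac{6N}M\right)\ge\frac14\left(1-\frac2{21}-\frac1{10}\right)>\frac15.\qquad∎$$

## D Proof of Theorem 4

We argue downward in $l$, from $L-1$ to $k$. The induction hypothesis has two parts:

- the $\mu\in\{1,m\}$ neurons of layer $l+1$ share the same incoming weights $(a_1,\dots,a_m)$;
- the backpropagated derivative $c_n=-\partial\mathcal L/\partial(y_nz_{l+1,i}(x_n))$ is positive and does not depend on $i$.

Both hold for the output layer.

For $\xi=(w,b)$, put $u_n(\xi)=y_n(\langle w,h_{l-1}(x_n)\rangle+b)$ and $F(\xi)=\sum_nc_n\sigma(u_n(\xi))$. Let $\xi_i=(w_i,b_i)$ be the parameters of neuron $i$ in layer $l$. Stationarity in its outgoing and incoming parameters gives

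$$2\lambda a_i=F(\xi_i),\qquad\mu a_i\nabla F(\xi_i)=2\lambda(w_i,0).$$

So every $\xi_i$ is a critical point of the same function,

$$H(\xi)=\frac{\mu F(\xi)^2}{4\lambda}-\lambda\|w\|^2,$$

on the convex set where $\sigma(u_n(\xi))>1/\sqrt3$ for all $n$.

Consider a direction in which $u_n$ changes at rate $\dot u_n$, and evaluate $\sigma$ and its derivatives at $u_n$. By Cauchy–Schwarz,

$$\tfrac12(F^2)''=\Big(\sum_nc_n\sigma'\dot u_n\Big)^2+F\sum_nc_n\sigma''\dot u_n^2\le F\sum_nc_n\dot u_n^2\,\frac{(1-\sigma^2)(1-3\sigma^2)}{\sigma}\le0.$$

The last inequality is strict if only $b$ moves. If $w$ moves, the term $-\lambda\|w\|^2$ has a negative second derivative. Thus $H$ is strictly concave on this set, and all $\xi_i$ coincide.

All $a_i$ then equal one number $a>0$. The backpropagated derivative at layer $l$ is $\mu ac_n\sigma'(u_n)$, which is positive and does not depend on the neuron. This completes the induction. ∎

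## E Proof of Theorem 5

For $l<k^\circ$, Definition 4 keeps the features a fixed distance away from the collapsed ones. We treat $l\ge k^\circ$.

Write each weight matrix as $\sqrt\epsilon$ times a new matrix, which we again call $W_l$. The hidden layers now have $\epsilon=1$, and the logits are $\sqrt\epsilon f_n$ with $f_n=W_Lh_{L-1,n}$. Let $J$ be the objective (4) divided by $\lambda\epsilon$, and put

$$G_c(t)=\frac{p_c}{\lambda\epsilon}\log\!\left(1+(C-1)e^{-\kappa\sqrt\epsilon\,t}\right),\qquad\phi(t)=\frac t{\sqrt{1+t^2}}.$$

For a sample of class $c$, the gaps $f_{n,c}-f_{n,c'}$ over $c'\ne c$ have mean $\kappa\langle v_c,f_n\rangle$. The usual Jensen bound for cross-entropy gives

$$J\ge\sum_c\frac1{N_c}\sum_{n:\,y_n=c}G_c(\langle v_c,f_n\rangle)+\|\theta\|^2. \tag{8}$$

Conversely, a sample of class $c$ whose gaps are all at least $\kappa t$ contributes at most $G_c(t)/N_c$ to $J$.

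Let $\tau_{l,c}=s_{l,c}/\sqrt\epsilon$ and $\tau_l=\tau_{l,1}$. Then $\tau_{L,c}$ minimizes $G_c(t)+t^2$, and $\tau_{l,c}^2=\tau_{l+1,c}$. The first-order condition and convexity give $1\le s_{L,c}/s_{L,c'}\le p_c/p_{c'}$ whenever $p_c\ge p_{c'}$. Hence $\tau_{l,c}\asymp\tau_l$. Also, $s_{L,c}$ is bounded away from zero for $\lambda\le1$ and diverges as $\lambda\to0$. So $\lambda\epsilon\to0$ implies $\tau_l\to\infty$.

*Step 1. A scalar problem.* For $k<L$, on the domain $t_{k+1},\dots,t_{L-1}>0$ and $t_L\ge0$, define

$$\Phi_{k,c}(t)=G_c(t_L)+t_{k+1}^2+\sum_{l=k+2}^Lt_l^2\left(1+t_{l-1}^{-2}\right),\qquad\Phi_k^*=\sum_c\inf\Phi_{k,c}.$$

We claim that

$$\Phi_{k,c}(t)\le\inf\Phi_{k,c}+o(\tau_{k+1}^2)\quad\Longrightarrow\quad t_l\sim\tau_{l,c}\ \text{ for all }l>k. \tag{9}$$

For $k=L-1$, convexity of $G_c$ shows that the excess over the infimum is at least $(t_L-\tau_{L,c})^2$.

For smaller $k$, use downward induction and the identity

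$$\Phi_{k,c}=\Phi_{k+1,c}+2t_{k+2}+\left(t_{k+1}-t_{k+2}/t_{k+1}\right)^2.$$

Evaluating at a near-minimizer of $\Phi_{k+1,c}$, with $t_{k+1}=\sqrt{t_{k+2}}$, gives $\inf\Phi_{k,c}\le\inf\Phi_{k+1,c}+O(\tau_{k+2})$. So the hypothesis of (9) for $k$ implies it for $k+1$, and $t_l\sim\tau_{l,c}$ for $l\ge k+2$. The square in the identity can be removed by changing $t_{k+1}$ alone. It is therefore $o(\tau_{k+1}^2)=o(t_{k+2})$, which gives $t_{k+1}^2\sim t_{k+2}$.

*Step 2. Upper bound.* We show that

$$\min J\le\Phi_k^*+o(\tau_{k+1}^2)\qquad(k^\circ\le k<L). \tag{10}$$

A layer that follows a collapsible layer is collapsible: use a large multiple of the identity. So we may fix the first $k$ layers, at a cost that is constant along the sequence, so that $h_{k,n}$ is as close as we wish to $u_{y_n}$ for some orthonormal $u_c$. Fix $\eta>0$.

If $k=L-1$, take $W_L=(1+\eta)\sum_c\tau_{L,c}v_cu_c^\top$. For close enough features, every gap of class $c$ is at least $\kappa\tau_{L,c}$.

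If $k<L-1$, choose points $(t_{l,c})_l$ within $1$ of $\inf\Phi_{k,c}$. Put $r_c=(1+\eta)u_c-\eta\sum_{c'\ne c}u_{c'}$. For close enough features, $\langle r_c,h_{k,n}\rangle$ is at least $1$ on class $c$ and at most $0$ elsewhere. Choose the weights as follows, with all other entries zero:

- row $c$ of $W_{k+1}$ is $t_{k+1,c}r_c^\top$;
- for $k+1<l<L$, entry $(c,c)$ of $W_l$ is $t_{l,c}/\phi(t_{l-1,c})$;
- column $c$ of $W_L$ is $v_ct_{L,c}/\phi(t_{L-1,c})$.

A sample of class $c$ then has $f_n=t'v_c$ with $t'\ge t_{L,c}$.

In both cases $J\le\Phi_k^*+O(\eta\tau_{k+1}^2)+K_\eta$ for a constant $K_\eta$, where the second case uses (9). Since $\eta$ is arbitrary, (10) follows.

*Step 3. An identity for each layer.* For $l<L$, let $t_{l,n}=\|(W_lh_{l-1,n})_+\|$. Write $h_{l,n}=\phi(t_{l,n})\hat h_{l,n}$, where $\hat h_{l,n}$ is a nonnegative unit vector, chosen arbitrarily if $t_{l,n}=0$. Put $\hat h_{L,n}=v_{y_n}$ and $t_{L,n}=\langle v_{y_n},f_n\rangle_+$. For $l\ge2$, define the gain

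$$w_{l,n}=\langle\hat h_{l,n},W_l\hat h_{l-1,n}\rangle_+,\qquad\text{so that}\qquad t_{l,n}=w_{l,n}\phi(t_{l-1,n}).$$

Choose a *transversal*, meaning one sample from each class, and index its members by $c$. A reduction to one sample per class also appears in Súkeník et al. (2024). Define

$$\omega_l^{cc'}=\langle\hat h_{l,c},\hat h_{l,c'}\rangle,\qquad M_l=\sum_cw_{l,c}\hat h_{l,c}\hat h_{l-1,c}^\top,\qquad S_l=\sum_{c\ne c'}w_{l,c}w_{l,c'}\,\omega_l^{cc'}\omega_{l-1}^{cc'}.$$

We have $\langle W_l,M_l\rangle=\sum_cw_{l,c}^2$ and $\|M_l\|^2=\sum_cw_{l,c}^2+S_l$. Therefore

$$\|W_l\|^2=\sum_cw_{l,c}^2+\|W_l-M_l\|^2-S_l. \tag{11}$$

The term $S_l$ is the saving obtained when classes share neurons. We will show that the residuals in layers $l$ and $l+1$ outweigh it.

At the output, $\omega_L^{cc'}=-1/(C-1)$ for $c\ne c'$, so $S_L\le0$. Put

$$D_L^2=\|W_L-M_L\|^2-S_L,\qquad D_l=\|W_l-M_l\|\quad(l<L).$$

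Let $l<L$, and suppose all $t_{l,n}$ are positive. Then $(W_l\hat h_{l-1,c'})_+=w_{l,c'}\hat h_{l,c'}$. For $c\ne c'$, nonnegativity gives

$$\langle\hat h_{l,c},W_l\hat h_{l-1,c'}\rangle\le w_{l,c'}\omega_l^{cc'},\qquad\langle\hat h_{l,c},M_l\hat h_{l-1,c'}\rangle\ge w_{l,c'}\omega_l^{cc'}+w_{l,c}\omega_{l-1}^{cc'}.$$

Subtracting, we get

$$w_{l,c}\,\omega_{l-1}^{cc'}\le D_l. \tag{12}$$

At $l=L$, use instead $D_L^2\ge-S_L$ and $\omega\ge\omega^2$ for $\omega\in[0,1]$. In both cases,

$$\omega_{l-1}^{cc'}\,\min_nw_{l,n}\le\sqrt C\,D_l\qquad(c\ne c'). \tag{13}$$

Combining (12) at layer $l<L$ with (13) at layer $l+1$ yields

$$S_l\le C^{5/2}\,\frac{\max_nw_{l,n}}{\min_nw_{l+1,n}}\,D_lD_{l+1}. \tag{14}$$

*Step 4. Induction from the output.* We treat $k=L-1,\dots,k^\circ$ in turn. The induction hypothesis is that, for $k<l<L$, all $t_{l,n}$ are positive and the ratio in (14) tends to zero. It is vacuous for $k=L-1$.

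Under this hypothesis, eventually $\sum_{k<l<L}S_l\le\frac12\sum_{l>k}D_l^2$. Moreover,

$$w_{l,n}^2=t_{l,n}^2\left(1+t_{l-1,n}^{-2}\right)\quad(l\ge k+2),\qquad w_{k+1,n}^2=t_{k+1,n}^2+\frac{w_{k+1,n}^2}{1+t_{k,n}^2}.$$

Insert (11) into (8) and average over a uniformly random transversal. This gives

$$J-\Phi_k^*\ge\sum_{l\le k}\|W_l\|^2+\mathbb E\left[\sum_c\left(\Phi_{k,c}(t_{\cdot,c})-\inf\Phi_{k,c}\right)+\sum_c\frac{w_{k+1,c}^2}{1+t_{k,c}^2}+\frac12\sum_{l>k}D_l^2\right]. \tag{15}$$

Every term on the right is nonnegative, and the number of transversals is fixed. By (10), every term is $o(\tau_{k+1}^2)$ for every transversal. We draw four conclusions.

1. By (9), $t_{k+1,n}\sim\tau_{k+1,y_n}$. Since $w_{k+1,n}\ge t_{k+1,n}$, the second sum in the expectation forces $t_{k,n}\to\infty$. Hence $\|h_{k,n}\|\to1$ and $w_{k+1,n}\sim\tau_{k+1,y_n}$.

2. Since $D_{k+1}=o(\tau_{k+1})$, inequality (13) shows that features of different classes at layer $k$ become orthogonal.

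3. Compare two transversals that differ only in samples $n,n'$ of one class. Both matrices $M_{k+1}$ are within $o(\tau_{k+1})$ of $W_{k+1}$. Hence
$$\langle\hat h_{k+1,n},\hat h_{k+1,n'}\rangle\,\langle\hat h_{k,n},\hat h_{k,n'}\rangle\to1.$$
Both factors lie in $[0,1]$, so $\hat h_{k,n}-\hat h_{k,n'}\to0$.

4. We have $\sum_{l\le k}\|W_l\|^2=o(\tau_{k+1}^2)$. If $k>k^\circ$, then $w_{k,n}\le\|W_k\|=o(\min_{n'}w_{k+1,n'})$. Together with conclusion 1, this is the induction hypothesis for $k-1$.

By conclusions 1–3 and compactness, the features of layer $k$ are within $o(1)$ of collapsed features with nonnegative orthonormal vectors $u_{k,c}$. Substituting these into $W_{k+1}=M_{k+1}+o(\tau_{k+1})$ and undoing the rescaling gives (5). Conclusion 4 at $k=k^\circ$ gives the final assertion. ∎

## F Proof of Theorem 6

We keep the notation of Appendix E and first sharpen (10) at $k=1$.

*Step 1. Upper bound.* Fix a class $c$. By (9), the near-minimizers of $\Phi_{1,c}$ eventually lie in a compact subset of the open positive orthant. So there is an interior minimizer $(t_2,\dots,t_L)$. Stationarity in $t_L$ gives $|G_c'(t_L)|=O(\tau_L)$. Since $0\le G_c''\le\kappa\sqrt\epsilon\,|G_c'|$, both derivatives are $O(\tau_L)$ within distance $1$ of $t_L$.

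Let row $c$ of $W_1$ be $\tau_{1,c}\hat a_c^\top$, with the remaining rows zero. On class $c$ we then have $t_{1,n}=\tau_{1,c}\langle\hat a_c,x_n\rangle$. Define $t_1$ by letting $t_1^{-2}$ be the class mean of $t_{1,n}^{-2}$. In the layers $l\ge2$, use the diagonal matrices and output columns from Step 2 of Appendix E, with gains $t_l/\phi(t_{l-1})$.

The relative deviations $\xi_{l,n}=t_l^2/t_{l,n}^2-1$ satisfy

$$\xi_{l,n}=\frac{\xi_{l-1,n}}{1+t_{l-1}^2}.$$

At $l=1$ they are bounded and have class mean zero. So $\xi_{L,n}$ also has class mean zero, and

$$\xi_{L,n}=O\Big(\prod_{l<L}\tau_l^{-2}\Big)=O(\tau_1^2/\tau_L^2).$$

Thus $t_{L,n}-t_L$ is $O(\tau_1^2/\tau_L)$, and its class mean is $O(\tau_1^4/\tau_L^3)$. Since $L\ge3$, we have $\tau_1^2=\tau_2=o(\tau_L)$. By Taylor's theorem, the class mean of $G_c(t_{L,n})$ exceeds $G_c(t_L)$ by at most $O(\tau_1^4/\tau_L)=o(\tau_1^2)$.

The remaining cost of this class beyond $\inf\Phi_{1,c}$ is

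$$\tau_{1,c}^2\|\hat a_c\|^2+t_2^2/t_1^2\sim\tau_{1,c}^2Q_c(\hat a_c).$$

Hence $\min J\le\Phi_1^*+\sum_c\tau_{1,c}^2Q_c(\hat a_c)+o(\tau_1^2)$.

*Step 2. Identifying the limit.* Return to the minimizers. We have $w_{2,n}^2/(1+t_{1,n}^2)=t_{2,n}^2/t_{1,n}^2$, so (15) and Step 1 give

$$\|W_1\|^2+\sum_c\frac1{N_c}\sum_{n:\,y_n=c}\frac{t_{2,n}^2}{t_{1,n}^2}\le\sum_c\tau_{1,c}^2Q_c(\hat a_c)+o(\tau_1^2), \tag{16}$$

where $t_{2,n}\sim\tau_{1,y_n}^2$. Every subsequence has a further subsequence on which

$$W_1/\tau_1\to V,\qquad u_{1,c}\to u_c,\qquad\tau_{1,c}/\tau_1\to\chi_c>0.$$

By (16), $(Vx_n)_+\ne0$. By Theorem 5, it is a positive multiple of $u_{y_n}$. Put $a_c=V^\top u_c/\chi_c$. On class $c$ we have $\chi_c\langle a_c,x_n\rangle=\|(Vx_n)_+\|>0$. On the other classes, $\chi_c\langle a_c,x_n\rangle\le\langle u_c,(Vx_n)_+\rangle=0$. Hence $a_c\in\mathcal A_c$.

Divide (16) by $\tau_1^2$ and pass to the limit:

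$$\Big\|V-\sum_c\chi_cu_ca_c^\top\Big\|^2+\sum_c\chi_c^2Q_c(a_c)\le\sum_c\chi_c^2Q_c(\hat a_c).$$

Since $\hat a_c$ is the unique minimizer of $Q_c$, we conclude that $a_c=\hat a_c$ and $V=\sum_c\chi_cu_c\hat a_c^\top$. This holds along every such subsequence, which proves the theorem. ∎
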